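\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Cor}{\mathsf{C}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ou}{\nu^{\mathrm{OU}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Three Noise Directions Are Necessary and Sufficient\\ for Dimension-free Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

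\begin{document}
\maketitle

\begin{abstract}
Diffusion models are trained by perturbing each data point with Gaussian noise and learning to predict the perturbation. Kumar, Nagaraj and Sarkar obtained a nearly dimension-free sample complexity for Lipschitz scores by attaching a whole diffusion trajectory to each data point. Such a trajectory explores all $d$ directions, whereas a straight path, as in flow matching, explores one. We ask how many directions are needed, and show that the answer is three. Averaging the loss over the unit-norm combinations of three Gaussian vectors, reused at every noise level, gives a sample complexity that depends on neither the dimension nor any smoothness parameter. In contrast, every scheme that confines the noise of each data point to a plane loses a factor $\sqrt L$ on some target with $L$-Lipschitz scores, and a line loses a factor $L$. Both rates are sharp. Without smoothness the losses are at least $d^{1/4}$ and $d^{1/2}$. These lower bounds follow from a single inequality, valid for all ways of coupling the training noise, which forces the noise of a dimension-free scheme to have correlation dimension at least two. A Brownian path and a two-dimensional sphere both lie exactly at this threshold.
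\end{abstract}

\section{Introduction}

A score-based diffusion model is learned from $m$ i.i.d.\ samples of a target distribution $\pi$ on $\R^d$. Each sample is corrupted at many noise levels, and a function from a class $\cH$ is fitted to the corruptions by Denoising Score Matching (DSM) \cite{Vin11}. The time-integrated $L_2$ error of the fitted score controls the quality of the generated samples \cite{BDDD24}.

The population objective only requires each noise vector to be marginally Gaussian. The joint law of the noise vectors attached to one data point is left to the designer. Kumar, Nagaraj and Sarkar \cite{KNS25} take them from one trajectory of the forward process, observed on a grid of step $\widetilde O(d^{-3})$. They prove a sample complexity in which the Lipschitz constant $L$ of the scores replaces the polynomial factors of $d$ in earlier bounds. Their proof rests on the Markov property of the trajectory, and they leave the extension to flow matching open. In flow matching \cite{LCB+23}, a data point and a single noise vector determine the whole path.

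These two choices are at opposite extremes: one perturbs the data point in every direction, the other along a line. This suggests the following question.
\begin{center}
\emph{In how many directions must a data point be perturbed for score matching to be dimension-free?}
\end{center}
One might expect the answer to grow with $d$ or $L$. If $q$ independent noise vectors are used one at a time, we show that $q$ must indeed be of order $L$. If linear combinations are allowed, the answer is three.

\subsection{Our Contributions}

\textbf{(1)} We show that \textbf{three noise vectors per data point} give a sample complexity free of $d$ and $L$, with no regularity assumption on the target (Theorem~\ref{thm:three}).

\textbf{(2)} We prove a \textbf{lower bound for every coupling of the noise}, in terms of the probability that two noise vectors of the same data point are close (Theorem~\ref{thm:lower}). It implies that \textbf{two directions never suffice}.

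\textbf{(3)} We find the \textbf{sharp rate} for every fixed way of mixing finitely many Gaussian vectors, and for fractional noise trajectories. Straight paths cost a factor $L$, and Hurst index $h\ge1/2$ costs $L^{1-1/(2h)}$ (Theorem~\ref{thm:sharp}).

\textbf{(4)} We show that these rates are the \textbf{minimax sample complexities} among all procedures that select a model by comparing its DSM losses with those of other models (Theorem~\ref{thm:learn}).

\subsection{Related work}

\paragraph{Sample complexity of score matching:} We work in the realizable setting of \cite{BMR20,GPPX24,KNS25}, where the class contains the true score. The bounds of \cite{BMR20,GPPX24} are polynomial in $d$, and \cite{KNS25} is the closest work to ours. Asymptotic efficiency of DSM in parametric families is studied in \cite{CKMM25}. The number of \emph{independent} noise draws per data point is studied for random features in \cite{GVM26} and for kernel regression in \cite{ZSZ+25}. The effect of integrating the noise out exactly is analyzed for polynomial classes in \cite{Miy26}. We are not aware of earlier work on the dimension of the set of noise vectors.

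\paragraph{Techniques:} Our bound for Brownian trajectories uses the classical innovations process \cite{Kai68}. Comparing stochastic integrals in two filtrations in this way also underlies the pointwise information--estimation identities of \cite{VW12}. The variance of an average over a random subspace has been studied through the spectrum of the Radon transform \cite{KR11,Gru18}, and our Hermite computation is a Gaussian analogue. The estimator we use for finite classes is the min--max median-of-means estimator of \cite{LL20}; see also \cite{LM20}. Correlation integrals were introduced in \cite{GP83}. Random atoms competing with a background component are used in \cite{Reg26} to produce large posterior covariances. Our hard instance needs such a competition to persist across noise levels for a fixed noise vector.

Section~\ref{sec:setup} defines noise schemes, and Section~\ref{sec:main} states the results. Section~\ref{sec:tech} presents the key lemmas, and Section~\ref{sec:mom} describes the estimator. Complete proofs are in the Appendix.

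\section{Problem setup and preliminaries}\label{sec:setup}

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian law on $\R^d$, and $S^{k-1}$ for the unit sphere of $\R^k$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\textbf{Forward process:} The Ornstein--Uhlenbeck (OU) process has marginals $x_t=e^{-t}x_0+\sigma_tz$, where $x_0\sim\pi$ and $z\sim\gamma$ are independent and $\sigma_t^2=1-e^{-2t}$. Let $p_t$ be the density of $x_t$, let $s=\nabla\log p_t$, and let $t\in[t_0,T]$ with $t_0>0$. We change variables to
\[
\tau=\tfrac12\log(e^{2t}-1),\qquad y_\tau=e^tx_t=x_0+e^\tau z,\qquad d\tau=dt/\sigma_t^2 .
\]
The variable $\tau$ ranges over an interval $I=[\tau_0,\tau_1]$ of length $\Lambda\le T+\frac12\log\frac1{2t_0}$.

We identify a score model $\tilde f$ with the noise predictor $f(\tau,y)=-\sigma_t\tilde f(t,e^{-t}y)$. By Tweedie's formula the true score becomes $f^*(\tau,y)=\E[z\mid y_\tau=y]$. The usual score error is then
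\[
\int_{t_0}^T\E|\tilde f(t,x_t)-s(t,x_t)|^2\,dt=\|f-f^*\|^2,\qquad\text{where }\ \|g\|^2:=\int_I\E|g(\tau,y_\tau)|^2\,d\tau .
\]
For $L\ge1$, let $\cP_L$ be the set of targets with $\mathsf{Cov}(z\mid y_\tau=y)\preceq L\id$ for all $\tau\in I$ and all $y$. This covariance equals $\id+\sigma_t^2\nabla^2\log p_t$, so targets with $L$-Lipschitz scores lie in $\cP_{L+1}$. Conversely, when $I=[0,1]$, targets in $\cP_L$ have $2L$-Lipschitz scores on $[t_0,T]$.

\begin{definition}[Noise scheme]
A noise scheme is a jointly measurable random family $\nu=(\nu_\tau)_{\tau\in I}$ of probability measures on $\R^d$, independent of $x_0$, with $\E\nu_\tau=\gamma$ for every $\tau$. It has rank at most $k$ if, almost surely, all the $\nu_\tau$ are supported on one $k$-dimensional linear subspace, which may be random.
\end{definition}

The measure $\nu_\tau$ describes the noise applied to a data point at level $\tau$. Each data point receives an independent copy of $\nu$. We call the following two families \emph{Gaussian schemes}.
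\begin{itemize}
\item \emph{Mixing schemes.} Fix a probability measure $\mu$ on $S^{k-1}$ and draw $G\in\R^{d\times k}$ with i.i.d.\ standard Gaussian entries. For every $\tau$, let $\nu^\mu_\tau$ be the law of $Ga$ given $G$, where $a\sim\mu$. We write $\nu^{(k)}$ when $\mu$ is uniform. A point mass $\mu$ gives the straight path $x_0+e^\tau z$, which is the flow matching interpolant up to rescaling.
\item \emph{Trajectory schemes.} For $h\in[\frac12,1]$, let $\nu^{[h]}_\tau=\delta_{z_\tau}$, where the coordinates of $(z_\tau)$ are independent centered Gaussian processes with covariance $\exp(-|\tau-\tau'|^{2h})$. The scheme $\ou:=\nu^{[1/2]}$ is the forward OU trajectory used in \cite{KNS25}.
\end{itemize}

\textbf{Score matching:} For a function $F_\tau(x_0,z)$, write $\nu[F]:=\int_I\int F_\tau(x_0,z)\,\nu_\tau(dz)\,d\tau$. Inside these brackets, vector fields are evaluated at $(\tau,x_0+e^\tau z)$. The DSM loss of one data point is $\ell_f:=\nu[|f-z|^2]$, and $\ell^{(i)}_f$ denotes its value on the $i$th data point. With $g=f-f^*$ and $\xi=z-f^*$,
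\begin{equation}\label{eq:split}
\ell_f-\ell_{f^*}=Q^g-2H^g,\qquad Q^g:=\nu[|g|^2],\qquad H^g:=\nu[\ip g\xi].
\end{equation}
Every scheme has $\E Q^g=\|g\|^2$ and $\E H^g=0$. The term $H^g$ is the counterpart of the linear form analyzed in \cite{KNS25}, and its size depends on the scheme.

\begin{definition}[Variance factor]
$\V(\nu,\pi):=\sup\{\E(H^g)^2:\|g\|\le1\}$.
\end{definition}

Since $\E|H^g|\le\sqrt{\Lambda d}\,\|g\|$, truncation and Fatou's lemma show that the supremum may be restricted to bounded $g$.

\section{Main results}\label{sec:main}

Our bounds on $\V$ do not involve a function class. To turn them into guarantees for a finite class, we use the realizability and hypercontractivity assumptions of \cite{KNS25}.

\begin{assumption}\label{ass:class}
The class $\cH$ is finite and contains $f^*$. For every $f\in\cH$, the difference $g=f-f^*$ satisfies $\|g\|<\infty$ and $\E[|g(\tau,y_\tau)|^4]^{1/4}\le\kappa\,\E[|g(\tau,y_\tau)|^2]^{1/2}$ for all $\tau\in I$, where $\kappa\ge1$.
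\end{assumption}

\begin{theorem}[Three directions suffice]\label{thm:three}
For every dimension $d$ and every distribution $\pi$ on $\R^d$,
\[
\V(\nu^{(3)},\pi)\le\max(2,\Lambda).
\]
Consequently, under Assumption~\ref{ass:class}, if $\delta\le1/2$ and
\[
m\gtrsim\Big(\kappa^4+\frac{1+\Lambda}{\epsilon^2}\Big)\log\frac{|\cH|}{\delta},
\]
then the estimator of Section~\ref{sec:mom}, trained with $\nu^{(3)}$, has $\|\hat f-f^*\|^2\le\epsilon^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}\label{rem:fresh}
The factor $\Lambda$ comes from reusing the same three vectors over the whole range of noise levels. If $I$ is cut into intervals of length at most $2$, with a fresh triple on each, then $\V\le4$.
\end{remark}

For the lower bounds we fix $I=[0,1]$. Let $\cS=\{z:\big||z|-\sqrt d\big|\le4\}$. Since $\E(|z|-\sqrt d)^2\le2$, we have $\gamma(\cS)\ge7/8$. Given $\nu$, draw $(\tau,z)$ and $(\tau',z')$ independently from $d\tau\,\nu_\tau(dz)$. The \emph{correlation integral} of the scheme is
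\[
\Cor_\nu(r):=\bP\big(z,z'\in\cS,\ |z-z'|\le r\sqrt d\big),
\]
where the probability also averages over $\nu$. A scaling $\Cor_\nu(r)\asymp r^\alpha$ means that the noise has correlation dimension $\alpha$.

\begin{theorem}[Lower bound for every scheme]\label{thm:lower}
Let $I=[0,1]$. There is an absolute constant $L_0$ such that, for all $L\ge L_0$, all $d\ge L^2$ and every noise scheme $\nu$ on $\R^d$, some $\pi\in\cP_L$ satisfies
\[
\V(\nu,\pi)\gtrsim L\cdot\Cor_\nu(3/\sqrt L).
\]
\end{theorem}

A scheme with bounded variance factor must therefore have $\Cor_\nu(r)=O(r^2)$ for all $r\ge3d^{-1/4}$. A plane meets $\cS$ in a thin ring, which is one-dimensional at these scales.

\begin{corollary}[Two directions do not suffice]\label{cor:rank}
In the setting of Theorem~\ref{thm:lower}, if $\nu$ has rank at most $k\in\{1,2\}$, then
\[
\sup_{\pi\in\cP_L}\V(\nu,\pi)\gtrsim L^{(3-k)/2}\qquad\text{and}\qquad\sup_\pi\V(\nu,\pi)\gtrsim d^{(3-k)/4}.
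\]
\end{corollary}

For Gaussian schemes, Theorem~\ref{thm:lower} describes the only obstruction.

\begin{theorem}[Sharp rates]\label{thm:sharp}
Let $I=[0,1]$, $L\ge1$ and $d\ge L^2$. For every $k$, every probability measure $\mu$ on $S^{k-1}$, and every $h\in[\frac12,1]$,
\[
\sup_{\pi\in\cP_L}\V(\nu^\mu,\pi)\asymp\sup_{r\ge L^{-1/2}}\frac{\bP(|a-a'|\le r)}{r^2},\qquad\quad\sup_{\pi\in\cP_L}\V(\nu^{[h]},\pi)\asymp L^{1-\frac1{2h}},
\]
where $a,a'\sim\mu$ are independent. The upper bounds hold in every dimension.
\end{theorem}

The following table lists some special cases.
\begin{center}
\begin{tabular}{lcc}
\hline
Noise attached to a data point & Correlation dimension & Worst $\V$ on $\cP_L$\\
\hline
One straight path & $0$ & $L$\\
$q$ independent straight paths & $0$ & $1+L/q$\\
Two vectors, mixed over a circle & $1$ & $\sqrt L$\\
Trajectory of Hurst index $h$ & $1/h$ & $L^{1-1/(2h)}$\\
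Three vectors, mixed over a sphere & $2$ & $1$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The sphere can be discretized. If $\mu$ is uniform on $q$ points of $S^2$ at mutual distances $\gtrsim q^{-1/2}$, then $1/q\le\bP(|a-a'|\le r)\lesssim r^2+1/q$. The rate is again $1+L/q$. Thus, for every $q$, combinations of three vectors match $q$ independent vectors up to a constant.
\end{remark}

The next theorem shows that $\V$ determines the sample complexity. A \emph{comparison learner} is any rule, possibly randomized, that selects a member of an indexed class from the table of differences $\ell^{(i)}_f-\ell^{(i)}_{f'}$, for $i\le m$ and $f,f'\in\cH$. Examples are empirical risk minimization, sampling from exponential weights, and the estimator of Section~\ref{sec:mom}.

\begin{theorem}[From variance to sample complexity]\label{thm:learn}
Write $\V=\V(\nu,\pi)$, and suppose in (a) and (c) that it is finite.
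\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:class}, if $\delta\le1/2$ and $m\gtrsim(\kappa^4+\V/\epsilon^2)\log(|\cH|/\delta)$, then the estimator of Section~\ref{sec:mom} has $\|\hat f-f^*\|^2\le\epsilon^2$ with probability at least $1-\delta$.
\item[(b)] Let $I=[0,1]$, fix a Gaussian scheme, and let $\V_L$ be the supremum of $\V$ over all $d$ and all $\pi\in\cP_L$. For all $m,D\ge1$ there are a dimension, a target in $\cP_L$, and a class of size $2^D$ satisfying Assumption~\ref{ass:class} with $\kappa=2$, with the following property. For every comparison learner there is an indexing of the class under which $\|\hat f-f^*\|^2\ge\V_LD/(128m)$ with probability at least $1/4$.
\item[(c)] Let $\hat f$ minimize $\sum_i\ell_f^{(i)}$ over $f^*+\mathrm{span}(g_1,\dots,g_D)$, where the $g_j$ are orthonormal for $\|\cdot\|$. As $m\to\infty$, $m\|\hat f-f^*\|^2$ converges in law to a variable of mean $\sum_j\E(H^{g_j})^2\le D\V$. For $D=1$, the supremum of this mean over $g_1$ is $\V$.
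\end{enumerate}
\end{theorem}

By (a) and (b), each entry of the table, multiplied by $\log|\cH|/\epsilon^2$, is the minimax sample complexity of comparison learners for $\epsilon\le1$, $\kappa=2$ and $\delta=1/5$. Part (b) does not control the dimension of the hard instance. Part (c) shows that ordinary DSM incurs the losses of Corollary~\ref{cor:rank} already in dimension $\lceil L^2\rceil$.

\textbf{Comparison with prior work:} Theorem 2 of \cite{KNS25} has leading term $\kappa^2(L+1)^2T\epsilon^{-2}\log(B|\cH|/\delta)$, where $B$ is logarithmic in the problem parameters. It assumes that every member of $\cH$ is Lipschitz in space and regular in time, and it uses $\widetilde\Omega(d^3T)$ Gaussian vectors per data point. Theorem~\ref{thm:three} uses three vectors and needs neither regularity assumption. It removes $L$ and $B$, and it separates $\kappa$ from $\epsilon$. With $t_0$ equal to their step size $\Delta$, our $\Lambda$ is $O(\log(1/\Delta))$, the order they allow for $T$.

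The settings differ in two ways. Their loss is a fine sum over time, while ours is the corresponding integral. They analyze the empirical risk minimizer, while for finite classes we analyze its median-of-means version. The bounds of \cite{GPPX24} need no smoothness, but they concern a quantile error and are linear in $d$ at each noise level. Our results concern data and noise directions; we do not claim a saving in network evaluations.

\section{Technical results}\label{sec:tech}

Lemmas~\ref{lem:ou}--\ref{lem:compare} give the upper bounds, and Lemma~\ref{lem:two} gives the lower bounds.

The three-vector scheme has no Markov structure, so a martingale decomposition like that of \cite{KNS25} does not apply to it. We use martingales only for the OU trajectory, and then transfer the result. For the trajectory, $H^g$ is the difference of two stochastic integrals. One belongs to a filtration that knows $x_0$, and the other to a filtration that does not.

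\begin{lemma}[Trajectory bound]\label{lem:ou}
For every $\pi$ and $I$, $\V(\ou,\pi)\le2$.
\end{lemma}

The transfer is made one Hermite degree at a time. Let $\|\cdot\|_2$ and $\ip\cdot\cdot_2$ refer to $L^2(\pi\otimes\gamma)$, and suppose that $\int_I\|F_\tau\|_2^2\,d\tau<\infty$. Let $F_{\tau,n}$ be the component of $F_\tau$ of Hermite degree $n$ in $z$. Define
\[
\cB_n:=\iint_{I^2}e^{-n|\tau-\tau'|}\ip{F_{\tau,n}}{F_{\tau',n}}_2\,d\tau\,d\tau'\ \ge0 .
\]

\begin{lemma}[Hermite expansion]\label{lem:hermite}
Let $\rho_n=\E\ip a{a'}^n$ for independent $a,a'\sim\mu$. Then $\rho_n\ge0$, and
\begin{align*}
\E\,\nu^\mu[F]^2&=\sum_{n\ge0}\rho_n\Big\|\int_IF_{\tau,n}\,d\tau\Big\|_2^2,\\
\E\,\nu^{[h]}[F]^2&=\sum_{n\ge0}\iint_{I^2}e^{-n|\tau-\tau'|^{2h}}\ip{F_{\tau,n}}{F_{\tau',n}}_2\,d\tau\,d\tau' .
\end{align*}
In particular, $\E\,\ou[F]^2=\sum_n\cB_n$.
\end{lemma}

The OU trajectory damps degree $n$ by a factor of order $1/n$. By Archimedes' theorem, $\ip a{a'}$ is uniform on $[-1,1]$ when $\mu$ is uniform on $S^2$. Hence $\rho_n\le1/(n+1)$, and the sphere achieves the same damping. On the circle, $\rho_n$ is of order $n^{-1/2}$ for even $n$.

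\begin{lemma}[Sphere versus trajectory]\label{lem:compare}
For every $n\ge0$, $\|\int_IF_{\tau,n}\,d\tau\|_2^2\le(1+n\Lambda/2)\,\cB_n$. Consequently,
\[
\E\,\nu^{(3)}[F]^2\le\max(1,\Lambda/2)\ \E\,\ou[F]^2 .
\]
\end{lemma}

This comparison holds separately for each target and each $F$. When $\Lambda\le2$, three vectors therefore estimate every square-integrable loss or gradient with no more variance than a complete OU trajectory.

For the lower bound we need a target for which the residual $\xi$ is large on a small set of noise vectors, and remains large there at every noise level. Put $u=\sqrt L/3$ and $M=\lceil e^{u^2/2}/u\rceil$. Draw $c_1,\dots,c_M$ independently and uniformly from $S^{d-1}$, and let
\begin{equation}\label{eq:star}
\pi=\tfrac12\delta_0+\tfrac12\,\mathrm{Law}(\varrho\,c_J),
\end{equation}
where $\varrho\sim\mathsf{Unif}[0,3u]$ and $J\sim\mathsf{Unif}\{1,\dots,M\}$ are independent. This target is a star with an atom at its center. If $x_0=0$ and $\ip z{c_j}\approx u$, the denoiser cannot decide between the center and the $j$th arm. Changing the noise level moves the competing point along the arm and leaves the odds nearly unchanged.

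To make this precise, write $\sigma=e^\tau$ and define
\[
R_\tau(z)=\frac1M\sum_{j}\E_\varrho\,e^{\varrho\ip z{c_j}/\sigma-\varrho^2/2\sigma^2},\qquad
N_\tau(z)=\frac1M\sum_{j}\E_\varrho\big[\varrho\,e^{\varrho\ip z{c_j}/\sigma-\varrho^2/2\sigma^2}\big]c_j .
\]
The vector $y_\tau/\sigma$ has density $(1+R_\tau)/2$ with respect to $\gamma$, and $\E[x_0\mid y_\tau=\sigma z]=N_\tau(z)/(1+R_\tau(z))$. Call $j$ \emph{active} for $z$ if $|\ip z{c_j}-u|\le5/u$. For a large absolute constant $K$, set
\[
A_\tau=\{z\in\cS:\ \text{some $j$ is active for $z$},\ \ R_\tau(z)\le K,\ \ |N_\tau(z)|\ge u/K\}.
\]

\begin{lemma}[Two-point estimate]\label{lem:two}
Let $L\ge L_0$ and $d\ge L^2$. Fix any $\tau,\tau'\in[0,1]$ and any $z,z'\in\cS$ with $|z-z'|\le\sqrt d/u$. Over the choice of $c_1,\dots,c_M$,
\[
\bP(z\in A_\tau)\lesssim u^{-2}\qquad\text{and}\qquad\bP(z\in A_\tau,\ z'\in A_{\tau'})\gtrsim u^{-2}.
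\]
\end{lemma}

Nearby noise vectors thus produce large residuals together, however far apart $\tau$ and $\tau'$ are. Averaging over such pairs does not reduce the variance.

\section{Median-of-means score matching}\label{sec:mom}

The preceding lemmas control second moments. To obtain a logarithmic dependence on $|\cH|$ from them, we aggregate the losses as in \cite{LL20}.

Let $P$ be the smallest odd integer that is at least $8\log(|\cH|/\delta)$. Split the data into $P$ blocks of size $b=\lfloor m/P\rfloor$, discarding the remainder. Let $\mathsf M(f,f')$ be the median of the $P$ block averages of $\ell_f^{(i)}-\ell_{f'}^{(i)}$. The estimator is
\[
\hat f\in\arg\min_{f\in\cH}\ \max_{f'\in\cH}\ \mathsf M(f,f').
\]
It requires no knowledge of $\kappa$ or $\V$. For $\nu^{(3)}$, the $i$th data point is stored with one matrix $G^{(i)}\in\R^{d\times3}$, and its loss is
\[
\ell_f^{(i)}=\int_I\E_{a\sim\mathsf{Unif}(S^2)}\big|f\big(\tau,x_0^{(i)}+e^\tau G^{(i)}a\big)-G^{(i)}a\big|^2\,d\tau .
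\]

\section{Conclusion}

Dimension-free score matching needs neither Markovian noise nor noise that explores the ambient space. It does need the noise of each data point to have correlation dimension at least two, and three directions are the fewest that allow this.

Two questions remain open. We do not know whether ordinary empirical risk minimization over a finite class attains the rate of Theorem~\ref{thm:three}. Also, the rates for one and two directions are sharp in $L$, but we have not shown that the exponents in $d^{1/2}$ and $d^{1/4}$ are sharp for arbitrary targets.

\appendix
\bigskip\noindent The Appendix has four parts.
\begin{enumerate}
\item Section~\ref{app:upper} proves Lemmas~\ref{lem:ou}--\ref{lem:compare} and Theorem~\ref{thm:three}.
\item Section~\ref{app:lower} proves Lemma~\ref{lem:two}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:rank}.
\item Section~\ref{app:sharp} proves Theorem~\ref{thm:sharp}.
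\item Section~\ref{app:learn} proves Theorem~\ref{thm:learn}, independently of the other sections.
\end{enumerate}

\section{Variance Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:ou}]
Let $g$ be bounded. Use the time variable $\beta=e^{-2\tau}\in[\beta_0,\beta_1]$, and let $W$ be a standard Brownian motion independent of $x_0$. The process $z_\tau=W_\beta/\sqrt\beta$ has covariance $e^{-|\tau-\tau'|}\id$, so it realizes $\ou$. Define
\[
U_\beta=\beta y_\tau=\beta x_0+W_\beta,\qquad\xi_\beta=z_\tau-f^*(\tau,y_\tau),\qquad\hat x_\beta=y_\tau-e^\tau f^*(\tau,y_\tau)=x_0+\xi_\beta/\sqrt\beta .
\]
Let $\mathcal G_\beta=\sigma(U_v:\beta_0\le v\le\beta)$. The bridge $(U_v-\frac v\beta U_\beta)_{v\le\beta}=(W_v-\frac v\beta W_\beta)_{v\le\beta}$ is independent of $(x_0,W_\beta)$. Hence $\E[\xi_\beta\mid\mathcal G_\beta]=\E[\xi_\beta\mid U_\beta]=0$. Also $\E|\xi_\beta|^2\le d$. Consider the innovations process
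\[
\widetilde W_\beta:=U_\beta-U_{\beta_0}-\int_{\beta_0}^\beta\hat x_v\,dv=W_\beta-W_{\beta_0}-\int_{\beta_0}^\beta\frac{\xi_v}{\sqrt v}\,dv .
\]
The first expression shows that it is $\mathcal G$-adapted. The second shows that it is a continuous $\mathcal G$-martingale with the quadratic variation of $W$. By L\'evy's theorem it is a $\mathcal G$-Brownian motion. Since $|d\tau|=d\beta/(2\beta)$,
\[
H^g=\int_{\beta_0}^{\beta_1}\ip g{\xi_\beta}\frac{d\beta}{2\beta}=\frac12\int_{\beta_0}^{\beta_1}\frac{\ip g{dW_\beta}}{\sqrt\beta}-\frac12\int_{\beta_0}^{\beta_1}\frac{\ip g{d\widetilde W_\beta}}{\sqrt\beta},
\]
where $g=g(\tau,y_\tau)$. The first stochastic integral is taken in the filtration of $(x_0,W)$ and the second in $\mathcal G$. The identity is immediate for simple $\mathcal G$-predictable integrands and extends by $L^2$ approximation. By It\^o's isometry, each stochastic integral has second moment $\int\E|g|^2\,d\beta/\beta=2\|g\|^2$. The triangle inequality in $L^2$ gives $\E(H^g)^2\le2\|g\|^2$.
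\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
We have $\rho_n=|\E a^{\otimes n}|^2\ge0$. Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $\rho\id$, independent of $x_0$. Mehler's formula, applied conditionally on $x_0$, gives
\[
\E F_\tau(x_0,z)F_{\tau'}(x_0,z')=\sum_{n\ge0}\rho^n\ip{F_{\tau,n}}{F_{\tau',n}}_2 .
\]
Apply this with $\rho=\ip a{a'}$ to the pair $(Ga,Ga')$, or with $\rho=e^{-|\tau-\tau'|^{2h}}$ to the pair $(z_\tau,z_{\tau'})$, and integrate. The sum of the absolute values of the terms is at most $\|F_\tau\|_2\|F_{\tau'}\|_2$, so Fubini's theorem applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\omega=\frac12(\delta_{\tau_0}+\delta_{\tau_1}+n\,d\tau)$, a measure on $I$ of mass $1+n\Lambda/2$. Direct integration gives $\int e^{-n|\tau-\tau'|}\omega(d\tau')=1$ for every $\tau\in I$. The kernel $e^{-n|\tau-\tau'|}$ is positive semidefinite. Applying Cauchy--Schwarz for this kernel to $\varphi\,d\tau$ and $\omega$, where $\varphi\in L^2(I)$, gives
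\[
\Big(\int_I\varphi\Big)^2\le(1+n\Lambda/2)\iint_{I^2}e^{-n|\tau-\tau'|}\varphi(\tau)\varphi(\tau')\,d\tau\,d\tau' .
\]
Summing over the coordinates of $F_{\tau,n}$ in an orthonormal basis proves the first claim. For $\nu^{(3)}$ we have $\rho_n=\frac12\int_{-1}^1x^n\,dx\le\frac1{n+1}$, so $\rho_n(1+n\Lambda/2)\le\max(1,\Lambda/2)$. The second claim now follows from Lemma~\ref{lem:hermite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three} and Remark~\ref{rem:fresh}]
Let $g$ be bounded and take $F=\ip g\xi$. Lemmas~\ref{lem:ou} and~\ref{lem:hermite} give
\begin{equation}\label{eq:B}
\sum_{n\ge0}\cB_n\le2\|g\|^2 .
\end{equation}
Lemma~\ref{lem:compare} then gives $\V(\nu^{(3)},\pi)\le\max(2,\Lambda)$. The sample complexity follows from Theorem~\ref{thm:learn}(a).

Now use independent triples on intervals $I_p$ of length at most $2$. In the Hermite expansion, degree zero contributes $\cB_0\le2\|g\|^2$. In positive degrees, different intervals are uncorrelated. By the bound just proved, $I_p$ contributes at most $2\|g\mathbf 1_{I_p}\|^2$. The total is at most $4\|g\|^2$.
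\end{proof}

\section{Lower Bounds for Arbitrary Schemes}\label{app:lower}

Throughout this section, $u=\sqrt L/3$ exceeds a large absolute constant, $\sqrt d\ge9u^2$, and $\sigma\in[1,e]$.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
\emph{Step 1: one arm.} Let $z\in\cS$, so that $\big||z|^2/d-1\big|\le9/\sqrt d$. For $c$ uniform on $S^{d-1}$, the variable $\ip zc$ has density
\[
x\mapsto\frac{\lambda_d}{|z|}\Big(1-\frac{x^2}{|z|^2}\Big)^{(d-3)/2},\qquad\lambda_d\asymp\sqrt d .
\]
For $|x-u|\le5/u$, the logarithm of the last factor is $-x^2/2+O(u^2/\sqrt d+u^4/d)=-u^2/2+O(1)$. The density is therefore $\asymp e^{-u^2/2}$ on this range. It follows that
\begin{equation}\label{eq:active}
\bP(\text{some $j$ is active for }z)\lesssim Me^{-u^2/2}/u\asymp u^{-2},
\end{equation}
which proves the first claim.

Next we estimate the contribution of an active arm. Let $|x-u|\le5/u$, and write
\[
e^{\varrho x/\sigma-\varrho^2/2\sigma^2}=e^{x^2/2}e^{-(\varrho/\sigma-x)^2/2},\qquad e^{x^2/2}\asymp uM .
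\]
We have $\E_\varrho e^{-(\varrho/\sigma-x)^2/2}\lesssim1/u$. Since $e<3$, the interval $[\sigma x-1,\sigma x+1]$ lies in $[u/2,3u]$, so $\E_\varrho[\varrho\,e^{-(\varrho/\sigma-x)^2/2}]\gtrsim1$. Thus, for every $\tau\in[0,1]$,
\begin{equation}\label{eq:contrib}
\text{an active $j$ contributes $O(1)$ to $R_\tau(z)$, and $\alpha c_j$ with $\alpha\gtrsim u$ to $N_\tau(z)$.}
\end{equation}
Here $\alpha$ depends on $c_j$ only through $\ip z{c_j}$. Finally, the standard bound $\E e^{\ip vc}\le e^{|v|^2/2d}$ and the inequality $\varrho^2\le9u^2\le\sqrt d$ give
\begin{equation}\label{eq:meanR}
\E R_\tau(z)\le\E_\varrho\exp\Big(\frac{\varrho^2}{2\sigma^2}\Big(\frac{|z|^2}d-1\Big)\Big)\le e^5 .
\end{equation}

\emph{Step 2: an arm active for both vectors.} Choose orthonormal $e_1=z/|z|$ and $e_2$ with $z'\in\mathrm{span}(e_1,e_2)$. Write $c_j=w_1e_1+w_2e_2+c_j^\perp$, and define
\[
E_j=\big\{\,|\ip z{c_j}-u|\le1/u,\ \ |w_2|\le2/\sqrt d\,\big\}.
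\]
Since $\E[w_2^2\mid w_1]\le1/(d-1)$, the second condition has conditional probability at least $1/2$. Step 1 then gives $\bP(E_j)\gtrsim e^{-u^2/2}/u$.

Both $z$ and $z'$ lie in $\cS$, so
\[
|\ip{z'-z}{e_1}|=\frac{\big||z'|^2-|z|^2-|z'-z|^2\big|}{2|z|}\le\frac{16\sqrt d+d/u^2}{2|z|}\le\frac{3d}{2u^2|z|}.
\]
On $E_j$ we have $|w_1|\le(u+1/u)/|z|$, and therefore
\[
|\ip{z'-z}{c_j}|\le\frac{3d(u+1/u)}{2u^2|z|^2}+\frac{\sqrt d}u\cdot\frac2{\sqrt d}\le\frac4u .
\]
Hence, on $E_j$, the index $j$ is active for both $z$ and $z'$. Moreover, $|c_j^\perp|\ge1/2$.

\emph{Step 3: the other arms.} Let $E'_j$ be the event that no $i\ne j$ is active for $z$, and that the indices $i\ne j$ contribute at most $8e^5$ in total to each of $R_\tau(z)$ and $R_{\tau'}(z')$. This event is independent of $c_j$. By \eqref{eq:active}, \eqref{eq:meanR} and Markov's inequality,
\[
\bP(E_j')\ge1-O(u^{-2})-\tfrac18-\tfrac18\ge\tfrac12 .
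\]
The events $E_j\cap E'_j$ are disjoint for different $j$. On each of them, \eqref{eq:contrib} gives $R_\tau(z),R_{\tau'}(z')\le K$, provided $K$ is large enough.

\emph{Step 4: no cancellation.} Condition on $w_1,w_2$ and $(c_i)_{i\ne j}$, and suppose that $E_j\cap E_j'$ holds. The direction of $c_j^\perp$ is still uniform in $\{e_1,e_2\}^\perp$. The projection of $N_\tau(z)$ onto this subspace is $\alpha c_j^\perp+v$, where $\alpha\gtrsim u$ and $v$ are fixed by the conditioning.

If $v=0$, then $|N_\tau(z)|\ge\alpha/2$. Otherwise, the squared cosine of the angle between $c_j^\perp$ and $v$ has mean $1/(d-2)$. With probability at least $3/4$ it is at most $3/4$, and then
\[
|N_\tau(z)|\ge\alpha\,\mathrm{dist}(c_j^\perp,\R v)\ge\alpha/4\ge u/K
\]
for large $K$. The same argument applies to $N_{\tau'}(z')$, so both bounds hold with conditional probability at least $1/2$. Summing over $j$ gives
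\[
\bP(z\in A_\tau,\ z'\in A_{\tau'})\ge\tfrac14\sum_j\bP(E_j)\gtrsim Me^{-u^2/2}/u\ge u^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\Cor_\nu(1/u)>0$. The target \eqref{eq:star} is supported in the ball of radius $3u=\sqrt L$. Hence $\mathsf{Cov}(z\mid y_\tau)=\sigma^{-2}\mathsf{Cov}(x_0\mid y_\tau)\preceq L\id$, and $\pi\in\cP_L$ for every choice of arms. Define
\[
g(\tau,\sigma z)=\mathbf 1\{z\in A_\tau\}\,\frac{N_\tau(z)}{|N_\tau(z)|}.
\]
Write $\E_c$ for expectation over the arms, which are drawn independently of $\nu$. On $A_\tau$, the density $(1+R_\tau)/2$ is at most $K$. The first part of Lemma~\ref{lem:two} therefore gives
\begin{equation}\label{eq:den}
\E_c\|g\|^2\le K\int_0^1\E_c\gamma(A_\tau)\,d\tau\lesssim u^{-2}.
\end{equation}
On the event $\{x_0=0\}$ we have $y_\tau=\sigma z$ and $\xi=N_\tau(z)/\big(\sigma(1+R_\tau(z))\big)$. On this event, for every $(\tau,z)$,
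\[
\ip g\xi\ge\frac u{eK(K+1)}\,\mathbf 1\{z\in A_\tau\}.
\]
The event has probability $1/2$ and is independent of $\nu$. Expanding the square below and applying the second part of Lemma~\ref{lem:two} to each close pair in $\cS$ gives
\begin{equation}\label{eq:num}
\E_c\E(H^g)^2\gtrsim u^2\,\E_c\E\Big(\int_0^1\nu_\tau(A_\tau)\,d\tau\Big)^2\gtrsim\Cor_\nu(1/u).
\end{equation}
For every choice of arms, $\E(H^g)^2\le\V(\nu,\pi)\|g\|^2$. Comparing \eqref{eq:den} and \eqref{eq:num}, some choice has $\V(\nu,\pi)\gtrsim u^2\Cor_\nu(1/u)$. This is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
A line through the origin meets $\cS$ in two segments of length $8$. A plane meets it in an annulus of width $8$ and outer radius $\sqrt d+4$. Since $\sqrt d/u\ge9u$, the intersection can be partitioned into $q\lesssim u^{k-1}$ cells of diameter at most $\sqrt d/u$.

Let $\bar\nu=\int_0^1\nu_\tau\,d\tau$. Given $\nu$, Cauchy--Schwarz shows that two independent draws from $\bar\nu$ fall in a common cell with probability at least $\bar\nu(\cS)^2/q$. Since $\E\bar\nu(\cS)\ge7/8$, we obtain $\Cor_\nu(1/u)\gtrsim u^{1-k}$. Theorem~\ref{thm:lower} gives the first claim, and taking $L=\sqrt d$ gives the second.
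\end{proof}

\section{Sharp Rates for Gaussian Schemes}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\pi\in\cP_L$, let $g$ be bounded, and take $F=\ip g\xi$. Put $\cE_n=\int_0^1\|F_{\tau,n}\|_2^2\,d\tau$. The definition of $\cP_L$ gives
\begin{equation}\label{eq:E}
\sum_{n\ge0}\cE_n=\int_0^1\E\ip g\xi^2\,d\tau\le L\|g\|^2 .
\end{equation}
We use \eqref{eq:B} for the degrees $n\le L$ and \eqref{eq:E} for the others.

\emph{Upper bound for mixing schemes.} Let $\Gamma$ be the supremum over $r$ in the statement. Taking $r=2$ shows that $\Gamma\ge1/4$. By monotonicity, $\bP(|a-a'|\le r)\le\Gamma(r^2+1/L)$ for all $r>0$. Let $X=\ip a{a'}=1-|a-a'|^2/2$. For $n\ge1$,
\[
\E X_+^n\le\E e^{-n|a-a'|^2/2}=\int_0^\infty e^{-x}\,\bP\big(|a-a'|^2\le2x/n\big)\,dx\le\Gamma\Big(\frac2n+\frac1L\Big).
\]
Let $n'$ be the largest odd integer with $n'\le n$, so that $n'\ge n/2$. Since $\rho_{n'}\ge0$, we have $\E X_-^{n'}\le\E X_+^{n'}$. Hence
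\[
\rho_n\le\E|X|^{n'}\le2\Gamma(4/n+1/L).
\]
It follows that $\rho_n(1+n/2)\le15\Gamma$ for $0\le n\le L$, and that $\rho_n\le10\Gamma/L$ for $n>L$. Also $\|\int_0^1F_{\tau,n}\,d\tau\|_2^2\le\cE_n$. Lemmas~\ref{lem:hermite} and~\ref{lem:compare} now give
\[
\E(H^g)^2\le15\Gamma\sum_{n\le L}\cB_n+\frac{10\Gamma}L\sum_{n>L}\cE_n\le40\Gamma\|g\|^2 .
\]

\emph{Upper bound for trajectory schemes.} Let $\psi(x)=e^{-|x|^{2h}}$, so that $\int_\R\psi\le2$. On $(0,\infty)$ the function $|\psi'|$ is unimodal and at most $2$. Thus $\psi'$ has total variation at most $8$ on $\R$, and the Fourier transform satisfies $|\hat\psi(\omega)|\le10/(1+\omega^2)$.

For $n\ge1$, put $\lambda=n^{1/(2h)}\le n$. The Fourier transform of $\psi^n=\psi(\lambda\,\cdot)$ is at most
\[
\frac{10\lambda}{\lambda^2+\omega^2}\le\min\Big\{\frac{5n}\lambda\cdot\frac{2n}{n^2+\omega^2},\ \frac{10}\lambda\Big\},
\]
and $2n/(n^2+\omega^2)$ is the transform of $e^{-n|x|}$. Extend $F$ by zero outside $I$ and apply Plancherel's theorem. The degree-$n$ term in Lemma~\ref{lem:hermite} is then at most
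\[
\min\big\{5n^{1-1/(2h)}\cB_n,\ 10n^{-1/(2h)}\cE_n\big\}.
\]
The degree-zero term is $\cB_0$. By \eqref{eq:B} and \eqref{eq:E}, $\E(H^g)^2\le20L^{1-1/(2h)}\|g\|^2$.

\emph{Lower bounds.} First take $\pi=\gamma\in\cP_1$ and let $g$ be a constant unit vector. Then $\xi=(z-\sigma x_0)/(1+\sigma^2)$, so
\[
\E[H^g\mid x_0]=-\ip g{x_0}\int_0^1\frac\sigma{1+\sigma^2}\,d\tau .
\]
Hence $\V(\nu,\gamma)\gtrsim1$ for every scheme. This covers the case $L<L_0$, and the radii $r>L_0^{-1/2}$ in the definition of $\Gamma$.

For a mixing scheme, let $L^{-1/2}\le r\le L_0^{-1/2}$, and condition on $a,a'$ with $|a-a'|\le r$. Each of $Ga,Ga'$ lies outside $\cS$ with probability at most $1/8$. By Markov's inequality, $|Ga-Ga'|>3r\sqrt d$ with probability at most $1/9$. Thus $\Cor_\nu(3r)\ge\frac12\bP(|a-a'|\le r)$. Theorem~\ref{thm:lower}, with $r^{-2}\le L$ in place of $L$, gives the claim.

For a trajectory scheme, $|\tau-\tau'|\le L^{-1/(2h)}$ with probability at least $L^{-1/(2h)}$. For such a pair, $\E|z_\tau-z_{\tau'}|^2\le2d/L$. The same argument gives $\Cor_\nu(3/\sqrt L)\ge(1-\frac14-\frac29)L^{-1/(2h)}$, and Theorem~\ref{thm:lower} completes the proof.
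\end{proof}

\section{Sample Complexity Bounds}\label{app:learn}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
Fix $f\in\cH$ and let $g=f-f^*$. Minkowski's and Jensen's inequalities, together with Assumption~\ref{ass:class}, give
\[
\E[(Q^g)^2]^{1/2}\le\int_I\E[|g(\tau,y_\tau)|^4]^{1/2}\,d\tau\le\kappa^2\|g\|^2 .
\]
By \eqref{eq:split}, $\ell_f-\ell_{f^*}$ has mean $\|g\|^2$ and standard deviation at most $\kappa^2\|g\|^2+2\sqrt\V\|g\|$. The condition on $m$ ensures that $b\ge64\max(\kappa^4,\V/\epsilon^2)$. By Chebyshev's inequality, with probability at least $3/4$ a given block average is at least
\[
\|g\|^2-\frac{2\kappa^2\|g\|^2+4\sqrt\V\|g\|}{\sqrt b}\ge\frac{\|g\|^2}2-\frac{16\V}b .
\]
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-P/8}\le\delta/|\cH|$. So, with probability at least $1-\delta$,
\[
\mathsf M(f,f^*)\ge\tfrac12\|f-f^*\|^2-16\V/b\qquad\text{for all }f\in\cH .
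\]
Since $P$ is odd, $\mathsf M$ is antisymmetric, and hence $\max_f\mathsf M(f^*,f)\le16\V/b$. The definition of $\hat f$ then gives $\mathsf M(\hat f,f^*)\le16\V/b$. Therefore $\|\hat f-f^*\|^2\le64\V/b\le\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
We take products to make the loss differences nearly Gaussian, and then use Assouad's argument. By Jensen's inequality, $\V_L\le L$, and we may assume $\V_L>0$. Choose $\pi_0\in\cP_L$ and a bounded field $g_0$ with $\|g_0\|=1$ and $v:=\E(H^{g_0})^2\ge\V_L/2$. Put $\eta^2=v/(16m)$, and let $q$ be a large integer.

\emph{The instance.} The target is a product of $D$ groups of coordinates, each with law $\pi_0^{\otimes q}\otimes\mathcal N(0,1)$. Its posterior covariance is block diagonal, so it lies in $\cP_L$. For $j\le D$, let $g_j$ have zero components outside group $j$, and within that group let
\[
g_j=\eta\,\big(q^{-1/2}g_0(\tau,y^1),\dots,q^{-1/2}g_0(\tau,y^q),\ 1\big),
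\]
where $y^1,\dots,y^q$ are the first $q$ blocks of the group. Then $\|g_j\|^2=2\eta^2$. The class consists of $f^*$ plus the $2^D$ subset sums of the $g_j$.

At each $\tau$, the variable $|g_j|^2$ has mean at least $\eta^2$ and variance at most $\eta^4\sup|g_0|^4/q$. For large $q$ its $L^2$ norm is at most twice its mean. By Minkowski's inequality the same holds for sums over $j$, so Assumption~\ref{ass:class} holds with $\kappa=2$.

For $\theta^*\in\{0,1\}^D$, index the class by $f_\theta=f^*+\sum_j\mathbf 1\{\theta_j\ne\theta_j^*\}\,g_j$. With $Y_j=Q^{g_j}-2H^{g_j}$,
\[
\ell_{f_\theta}-\ell_{f_{\theta'}}=\sum_j(\theta_j-\theta_j')\,(-1)^{\theta_j^*}Y_j .
\]
The learner's table is therefore a fixed function of the variables $(-1)^{\theta_j^*}Y_j^{(i)}$. In a Gaussian scheme, distinct coordinates are driven by independent rows of $G$ or by independent processes. Hence the $Y_j^{(i)}$ are i.i.d.

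\emph{The Gaussian limit.} Each $Y_j^{(i)}$ is distributed as
\[
\eta^2\Big(1+\frac1q\sum_{l=1}^qQ_l\Big)-\frac{2\eta}{\sqrt q}\sum_{l=1}^qH_l-2\eta H_0 ,
\]
where the $(Q_l,H_l)$ are i.i.d.\ copies of $(Q^{g_0},H^{g_0})$. The term $H_0=\nu[(z-e^\tau x_0)/(1+e^{2\tau})]$ comes from the Gaussian coordinate. It is a centered Gaussian variable of some variance $v_0>0$, independent of the rest.

As $q\to\infty$, the sum of the first two terms converges weakly to $\mathcal N(2\eta^2,4\eta^2v)$. Convolution with the fixed Gaussian law of $2\eta H_0$ gives pointwise convergence of densities. By Scheff\'e's lemma, $Y_j^{(i)}$ converges in total variation to $\mathcal N(2\eta^2,4\eta^2(v+v_0))$. The total variation distance between $m$ samples of this limit and $m$ samples of its negative is at most $\eta\sqrt{m/v}\cdot0.8=1/5$. Fix $q$ large enough that the corresponding distance for the $Y_j^{(i)}$ is at most $1/4$.

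\emph{Conclusion.} Draw $\theta^*$ uniformly. The $D$ testing problems are independent, so every learner gets each bit wrong with probability at least $3/8$. The fraction of wrong bits lies in $[0,1]$ and has mean at least $3/8$. It is therefore at least $1/8$ with probability at least $1/4$. The same holds for some fixed $\theta^*$. On this event,
\[
\|\hat f-f^*\|^2\ge2\eta^2\cdot\frac D8=\frac{vD}{64m}\ge\frac{\V_LD}{128m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(c)]
By \eqref{eq:split}, the empirical excess loss of $f^*+\sum_j\theta_jg_j$ is $\theta^\top\widehat\Sigma\theta-2\theta^\top\bar H$. Here $\widehat\Sigma_{jl}$ and $\bar H_j$ are the sample means of $\nu[\ip{g_j}{g_l}]$ and $H^{g_j}$. The law of large numbers gives $\widehat\Sigma\to\id$. The central limit theorem gives $\sqrt m\,\bar H\Rightarrow\mathcal N(0,\Xi)$, where $\Xi_{jl}=\E H^{g_j}H^{g_l}$. Hence
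\[
m\|\hat f-f^*\|^2=m|\widehat\Sigma^{-1}\bar H|^2\ \Rightarrow\ |\mathcal N(0,\Xi)|^2 ,
\]
and the limit has mean $\mathrm{tr}\,\Xi=\sum_j\E(H^{g_j})^2$. The remaining assertions follow from the definition of $\V$.
\end{proof}

\end{document}
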